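\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\aic}{\mathrm{AIC}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{High dimensional PCA: strongly consistent model selection\\ with no gap and no bound on the candidate models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider estimating the number $k$ of spikes of a covariance matrix when the dimension $p$ and the sample size $n$ are proportional. Chakraborty, Mukherjee and Chakrabarti (2020) gave two modifications of AIC for this problem. One is strongly consistent when the spikes exceed the BBP threshold by a prescribed gap. The other needs no gap, but was shown to be only weakly consistent, for symmetric sub-exponential data and boundedly many candidate models.

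We give a criterion that is strongly consistent with no gap, assumes only four moments, and is minimised over all models. The number of spikes may grow linearly with $n$, the spikes may be arbitrarily large, and they may lie within a distance of order $n^{-1/3+\varepsilon}+(k/n)^{1/3}$ of the threshold. Neither the moment condition nor the exponent $1/3$ in the tuning parameter can be improved. We also determine how many candidates the earlier criteria tolerate. The zero-gap criterion is strongly consistent over a third of all models, but fails over all of them when $p/n$ is near $1$. For ordinary AIC, the restriction to $o(p)$ candidates in the theorem of Bai, Choi and Fujikoshi (2018) can be removed whenever $\lim p/n\ne1$.
\end{abstract}

\section{Introduction}

How many principal components should be kept? In the spiked model of Johnstone \cite{J}, the population covariance matrix has $k$ eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ above a common noise level $1$, and the question is to estimate $k$. When $p/n\to c>0$, a spike produces an outlying sample eigenvalue exactly when it exceeds the BBP threshold $1+\sqrt c$ \cite{BBP,BaS}.

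Bai, Choi and Fujikoshi \cite{BCF} proved that AIC is strongly consistent if $\lambda_k$ exceeds a level $\lambda_c>1+\sqrt c$. Chakraborty, Mukherjee and Chakrabarti \cite{CMC} lowered the penalty. Their criterion $\aic^*$ is strongly consistent if $\lambda_k>1+\sqrt c+\delta$, for a gap $\delta$ chosen in advance. Their criterion $\aic^{**}$ uses a sequence $\delta_n\to0$ and works whenever $\lambda_k>1+\sqrt c$. For $\aic^{**}$, however, they obtain only convergence in probability, and they need symmetric sub-exponential entries, bounded spikes and a known bound on $k$.

Theorem \ref{thm:main} removes all these restrictions at once, for a criterion that differs from $\aic^{**}$ in one term of the penalty. It also allows $k$ to be proportional to $n$, and the spikes to approach the threshold. The best result we know for an AIC-type criterion with growing $k$ is that of Hu, Zhang, Guo and Zhu \cite{HZGZ}. It gives weak consistency under a fixed gap, against $o(p)$ candidates, for $k=o(n^{1/4})$ under four moments and $k=o(n^{1/3})$ for Gaussian data.

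Theorem \ref{thm:old} treats AIC, $\aic^*$ and $\aic^{**}$ themselves. It shows that $\aic^{**}$ is strongly consistent under four moments, and that its penalty has to be changed if all models are to be searched. Proposition \ref{prop:sharp} shows that the choice $\delta=0$, left open in \cite{CMC}, is not consistent.

Section 2 fixes the setting and reviews earlier work. Section 3 states the results and explains the ideas, and Section 4 concludes. All proofs are in the Appendix.

\section{Problem setup and a review of relevant literature}

Let $(x_{it})_{i,t\ge1}$ be an array of i.i.d.\ real random variables with mean $0$ and variance $1$. Let $X$ be its upper left $p\times n$ corner, where
\begin{equation}
c_n:=p/n\to c\in(0,\infty).\tag{C1}
\end{equation}
The observations are the columns of $Y=\Sigma^{1/2}X$. As in \cite{CMC},
\begin{equation}
\Sigma=\begin{pmatrix}\Sigma_k&0\\0&I_{p-k}\end{pmatrix},
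\qquad\text{where $\Sigma_k$ has eigenvalues }\lambda_1\ge\dots\ge\lambda_k>1.\tag{C2}
\end{equation}
Here both $k$ and $\Sigma_k$ may depend on $n$. An estimator $\hat k$ is \emph{strongly consistent} if, almost surely, $\hat k=k$ for all large $n$.

Let $\Pi$ be either $I_n$ or the centring projection $I_n-\one\one^T/n$; the second choice allows an unknown mean. Put $m=\min(p,\operatorname{rank}\Pi)$ and $M=\max(p,n)$. Let $l_1\ge\dots\ge l_m$ be the $m$ largest eigenvalues of $Y\Pi Y^T/M$. The fit of the model with $j$ spikes, $0\le j\le m-1$, is measured by
\[
L_j=\sum_{i\le j}\log l_i+(m-j)\log\bar l_j,\qquad \bar l_j=\frac1{m-j}\sum_{i=j+1}^m l_i .
\]
All estimators below are unchanged when the data are rotated or rescaled. In particular, the noise level need not be known.

\subsection{Basic results from Random Matrix Theory}

Write $\kappa_n=\min(c_n,1/c_n)$ and $b_n=(1+\sqrt{\kappa_n})^2$, with limits $\kappa$ and $b$, and let $a=(1-\sqrt\kappa)^2$. If $k=0$, the empirical distribution of $l_1,\dots,l_m$ converges almost surely to the Mar\v cenko--Pastur (MP) law. This law has mean $1$ and density
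\[
f(x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi\kappa x},\qquad a<x<b.
\]
A fixed spike $\lambda>1+\sqrt c$ produces an eigenvalue of $YY^T/n$ near $\psi_c(\lambda)=\lambda+c\lambda/(\lambda-1)$ \cite{BaS}. In our normalisation, a spike at distance $x$ above the threshold therefore corresponds to the point
\begin{equation}\label{eq:t}
t_n(x)=\frac{\psi_{c_n}(1+\sqrt{c_n}+x)}{\max(1,c_n)}=b_n+\frac{x^2}{(\sqrt{c_n}+x)\max(1,c_n)} .
\end{equation}

\subsection{Strongly consistent estimators based on AIC}

Let $h(x)=x-1-\log x$. Given $\delta_n\ge0$ and a number $q$ of candidate models, define
\begin{equation}\label{eq:A}
\beta_n=h(t_n(\delta_n)),\qquad A_j=L_j+\beta_n\Big(j-\frac{j^2}{2m}\Big),\qquad
\hat k_A=\operatorname*{arg\,min}_{0\le j<q}A_j .
\end{equation}
We allow each increment of the penalty to be changed by $O(1/n)$, uniformly in $j$. With this convention, \eqref{eq:A} covers AIC and its version qAIC for $c>1$ (both have $\beta_n=2\kappa_n$), $\aic^*$ (where $\delta_n=\delta$), and $\aic^{**}$ (where $\delta_n\to0$). Since $h(b)<2\kappa$, the sequence $\delta_n$ belonging to AIC or qAIC has a positive limit, and $\lambda_c=1+\sqrt c+\lim\delta_n$.

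For fixed $k$, bounded spikes, $\E x_{11}^4<\infty$ and $q=o(p)$, AIC and qAIC are strongly consistent if $\lambda_k>\lambda_c$ \cite{BCF}, and so is $\aic^*$ if $\lambda_k>1+\sqrt c+\delta$ \cite[Theorems 3.1 and 3.2]{CMC}. The critical size of the penalty was also identified by Hu and Zhu \cite{HZ}. Criteria of BIC type need spikes of order at least $\log n$ \cite{BCF,DMW}.

\subsection{Weak consistency}

Theorems 3.3 and 3.4 of \cite{CMC} give $\PP(\hat k_A=k)\to1$ for $\aic^{**}$, with fixed $q$ and symmetric sub-exponential entries. The eigenvalue-spacing estimator of Passemier and Yao \cite{PY} needs no gap either, under the same assumptions. (Their earlier paper \cite{PY0}, for distinct spikes and the same tail assumption, states its conclusion as almost sure.) A growing number of spikes is allowed in \cite{HZGZ}, and in \cite{CHP} when the spikes diverge. These two papers also treat non-spherical noise, which we do not consider.

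\section{Main ideas and results}

Our assumption on the signal and the tuning parameter is that, for some $\varepsilon\in(0,1/3)$ and some sequence $\gamma_n$,
\begin{equation}
\delta_n\ge n^{-1/3+\varepsilon},\qquad (1+\varepsilon)\delta_n\le\gamma_n\le1/\varepsilon,\qquad
\lambda_k\ge1+\sqrt{c_n}+\gamma_n\tag{C3}
\end{equation}
for all large $n$. The last condition is void if $k=0$. The estimators do not use $\gamma_n$, and no upper bound is placed on the spikes.

\subsection{Strong consistency over all candidate models}

The penalty in \eqref{eq:A} is proportional to the number of parameters, which is concave in $j$. Later components are therefore charged less than earlier ones, and very large models can win. We make the penalty convex instead:
\[
A_j^+=L_j+\beta_n\Big(j+\frac{3j^2}{m}\Big),\qquad \hat k^+=\operatorname*{arg\,min}_{0\le j\le m-1}A_j^+ .
\]

\begin{theorem}\label{thm:main}
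Suppose that (C1)--(C3) hold and $\E x_{11}^4<\infty$. There is $a_0>0$, depending only on $c$, $\varepsilon$ and $\E x_{11}^4$, such that $\hat k^+$ is strongly consistent whenever
\[
k\le a_0\,n\gamma_n^3\quad\text{for all large }n.
\]
If $\gamma_n=\gamma$ is constant and $\Pi=I_n$, the same holds without the block form in (C2), for any $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_k,1,\dots,1$. In that case $a_0$ may also depend on $\gamma$.
\end{theorem}

For example, the single choice $\delta_n=n^{-1/4}$ is strongly consistent for every entry distribution with four moments, every $k=o(n)$, and all spikes with $\liminf\lambda_k>1+\sqrt c$. More generally, for $k\le a_0n$ and $n^{-1/3+\varepsilon}\le\delta_n\le1$, it is enough that
\[
\lambda_k-1-\sqrt{c_n}\ \ge\ \max\big\{(1+\varepsilon)\delta_n,\ (k/(a_0n))^{1/3}\big\}.
\]

The proof rests on two almost sure estimates. The first, Proposition \ref{prop:null}, says that under four moments no noise eigenvalue exceeds $b_n+n^{-2/3+\xi}$, for any $\xi>0$. We separate the large entries from the rest as Lee and Yin \cite{LY} and Ding and Yang \cite{DY} do. Their limit theorems need only exceptional probabilities that tend to zero, whereas we need summable ones. We obtain these by showing that each row of the resolvent has boundedly many sizeable entries at the positions of the large data entries. (For finer almost sure results on complex matrices, see \cite{Y}.)

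The second, Proposition \ref{prop:spike}, bounds $l_k$ from below. It starts from the usual reduction to a $k\times k$ matrix, as in \cite{P}. Decoupling and the inequality of Brailovskaya and van Handel \cite{BvH} control this matrix with no logarithmic loss, which is what allows $k$ to be of order $n$.

\subsection{Strong consistency for the earlier criteria}

Let $Q$ be the quantile function of the MP law, and put
\[
\bar Q(s)=\frac1s\int_0^sQ(u)\,du,\qquad r(s)=\frac{Q(s)}{\bar Q(s)},\qquad
D(s)=\int_s^1h(r(u))\,du,
\]
\[
\Psi_\beta(s)=\frac\beta2(1-s^2)-D(s).
\]
Fitting $(1-s)m$ spurious components lowers $L_j$ by about $mD(s)$. So $m\Psi_\beta(s)$ is their net cost under \eqref{eq:A}.

\begin{theorem}\label{thm:old}
Suppose that (C1)--(C3) hold, $\E x_{11}^4<\infty$, $\beta_n\to\beta$ and $k=o\big(n\min(\gamma_n^3,\delta_n^2)\big)$. Let $k<q\le m$ and $q/m\to q_0\in[0,1]$.
\begin{itemize}
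\item[(i)] If $\Psi_\beta(s)>0$ for all $s\in[1-q_0,1)$, then $\hat k_A$ is strongly consistent.
\item[(ii)] If $\Psi_\beta(s)<0$ for some $s\in[1-q_0,1)$, then $\liminf\hat k_A/m>0$ almost surely. In particular, $\hat k_A$ is not consistent.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that (C1) and (C2) hold and $\E x_{11}^4<\infty$.
\begin{itemize}
\item[(i)] Let $\delta_n\to0$, $\delta_n\ge n^{-1/3+\varepsilon}$, $k=o(n\delta_n^2)$ and $\liminf\lambda_k>1+\sqrt c$. Then $\aic^{**}$ is strongly consistent for any $q$ with $k<q\le m/3$.
\item[(ii)] In the setting of (i), let $9/10\le c\le10/9$ and $q=m$. Then $\aic^{**}$ is not consistent.
\item[(iii)] Let $c\ne1$, $k=o(n)$ and $\liminf\lambda_k>\lambda_c$. Then AIC (for $c<1$) and qAIC (for $c>1$) are strongly consistent with $q=m$.
\end{itemize}
\end{corollary}

\subsection{The choice of $\delta=0$ and the role of the assumptions}

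Let $F_1$ be the distribution function of the real Tracy--Widom law. Its use in studying overestimation by AIC goes back to Nadler \cite{N}.

\begin{proposition}\label{prop:sharp}
Suppose that (C1) and (C2) hold. Let $\hat k$ be $\hat k^+$, or $\hat k_A$ with $q\ge k+2$.
\begin{itemize}
\item[(i)] Let the data be Gaussian, with $k$ and $\lambda_1\ge\dots\ge\lambda_k>1+\sqrt c$ fixed. If $n^{1/3}\delta_n\to\ell<\infty$, then
\[
\limsup\PP(\hat k=k)\le F_1\big(\ell^2c^{-1/3}(1+\sqrt c)^{-4/3}\big)<1 .
\]
\item[(ii)] If $\E x_{11}^4=\infty$, $k=0$ and $\delta_n$ is bounded, then almost surely $\hat k\ne0$ infinitely often.
\item[(iii)] If the data are Gaussian, $k=0$ and $p=\operatorname{rank}\Pi$, then AIC with $q=m$ satisfies $\PP(\hat k_A=0)\to0$.
\end{itemize}
\end{proposition}

Simulations in \cite{CMC} suggested that $\delta=0$ gives a consistent estimator. By (i), its limiting probability of success is at most $F_1(0)\approx0.83$. Part (ii) shows that the fourth moment is needed in both theorems. Part (iii) shows that $c\ne1$ is needed in Corollary \ref{cor}(iii).

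\section{Conclusion}

Closing the gap above the BBP threshold does not require giving up strong consistency or assuming more than four moments. With a convex penalty, it does not require a preliminary bound on $k$ either. Our results are asymptotic, and we have not optimised $a_0$. We have not decided strong consistency for $\delta_n$ between $n^{-1/3}$ and $n^{-1/3+\varepsilon}$, nor the case in which $\Psi_\beta$ only touches zero. Spikes that approach the threshold are treated only under (C2). Proposition \ref{prop:sharp} concerns these criteria, and is not a lower bound for all estimators.

\section{Appendix}

Throughout, $n$ is large, and $C$ is a positive constant that may change from line to line but does not depend on $a_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write $\lambda_i(\cdot)$ and $s_i(\cdot)$ for the $i$th largest eigenvalue and singular value.

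Let $w_1\ge\dots\ge w_m$ be the $m$ largest eigenvalues of $X\Pi X^T/M$. Define $\bar w_j$ and $L_j^0$ from them as $\bar l_j$ and $L_j$ were defined from the $l_i$. The matrix $\Pi X^T(\Sigma-I)X\Pi$ is positive semidefinite with rank at most $k$, so
\begin{equation}\label{eq:inter}
w_i\le l_i,\qquad l_{k+i}\le w_i .
\end{equation}

\subsection{Preparatory lemmas}

\begin{lemma}\label{lem:step}
If $l_m>0$, then $\Delta_j:=L_{j-1}-L_j$ satisfies $h(l_j/\bar l_{j-1})\le\Delta_j\le h(l_j/\bar l_j)$.
\end{lemma}
\begin{proof}
We have $L_j-\sum_{i\le m}\log l_i=\min_{\sigma>0}\sum_{i>j}h(l_i/\sigma)$, and the minimum is at $\sigma=\bar l_j$. Use $\sigma=\bar l_{j-1}$ in this formula for the lower bound. Use $\sigma=\bar l_j$ in the formula for $L_{j-1}$ for the upper bound.
\end{proof}

The next lemma is the case of identity covariance in \cite[Lemma 3.11 and Theorem 3.14]{DY}. Part (c) follows from the rigidity estimate there, the square-root decay of the density at the edge, and monotonicity in $i$. A non-convergent ratio $c'$ is handled by passing to subsequences.

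\begin{lemma}[Ding and Yang]\label{lem:DY}
Let $Z$ be $p'\times n'$, where $n'/n\to1$ and $c'=p'/n'$ stays in a compact subset of $(0,\infty)$. Let its entries be i.i.d.\ with mean $0$, variance $1$, bounded fourth moment, and absolute value at most $2n^{1/2-\phi}$ for a fixed $\phi>0$. Their law may depend on $n$. Put $W=Z^TZ/n'$, $\tilde W=ZZ^T/n'$ and $b'=(1+\sqrt{c'})^2$. Let $\mathfrak m$ be the Stieltjes transform that solves $z=-1/\mathfrak m+c'/(1+\mathfrak m)$. For fixed $\xi,K>0$, the following hold w.o.p.\ for all $z=E+\mathrm i\eta$ with $b'\le E\le K$ and $n^{-2/3}\le\eta\le1$:
\begin{itemize}
\item[(a)] the diagonal entries of $(W-z)^{-1}$ and $(\tilde W-z)^{-1}$ are bounded by $C$;
\item[(b)] $|\tr(W-z)^{-1}/n'-\mathfrak m(z)|\le n^\xi/(n\eta)$;
\item[(c)] $\lambda_i(W)\le b'-(i/n)^{2/3}/C+n^{-2/3+\xi}$ for all $i$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:real}
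In the same setting, let $n^{-1/3+\xi}\le d\le K$ and $z=\psi_{c'}(1+\sqrt{c'}+d)$. Then w.o.p.\ the matrices $R=(z-W)^{-1}$ and $\tilde R=(z-\tilde W)^{-1}$ are positive definite, with norm at most $Cd^{-2}$ and diagonal entries at most $C$. Moreover,
\[
\frac{\tr R}{n'}\ge\frac1{1+\sqrt{c'}+d}-Cdn^{-\xi},\qquad \|R\|_F^2\le\frac{Cn}d .
\]
\end{lemma}
\begin{proof}
Put $\eta=d^2n^{-\xi}$. Since $z-b'=d^2/(\sqrt{c'}+d)$, part (c) gives $z-\|W\|\ge d^2/C\ge\eta$. For $u\ge\eta$,
\[
\frac1{2u}\le\frac u{u^2+\eta^2}\le\frac1u,\qquad \frac1{u^2}\le\frac2{u^2+\eta^2}.
\]
So $G=(W-z-\mathrm i\eta)^{-1}$ satisfies $R_{jj}\le2|G_{jj}|$, $\tr R\ge-\operatorname{Re}\tr G$ and $\tr R^2\le2\eta^{-1}\operatorname{Im}\tr G$. The diagonal of $\tilde R$ is bounded in the same way.

For $x>1+\sqrt{c'}$ we have $\mathfrak m(\psi_{c'}(x))=-1/x$. Hence $\mathfrak m(z)=-1/(1+\sqrt{c'}+d)$, and differentiation gives $\mathfrak m'(z)\le C/d$. By (b) and $nd^3\ge n^{3\xi}$,
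\[
|\tr G/n'-\mathfrak m(z)|\le\frac{n^\xi}{n\eta}+\eta\,\mathfrak m'(z)\le Cdn^{-\xi}.
\]
Take real and imaginary parts.
\end{proof}

\begin{lemma}\label{lem:BvH}
Let $Z$ be $k\times n'$, with independent centred entries of variance at most $1$ and absolute value at most $2T$. Let $B$ be deterministic with $n'$ columns, and let all dimensions be $O(n)$. Then w.o.p., uniformly over such $B$ and $Z$,
\[
\|BZ^T\|\le C\big(\|B\|_F+\sqrt k\|B\|\big)+C(\log n)^4\big(\|B\|+T\max_j\|Be_j\|\big).
\]
\end{lemma}
\begin{proof}
We use the norm inequality of \cite{BvH}. Let $S$ be a sum of independent centred $d\times d$ matrices, each of norm at most $R$. Put $\sigma^2=\max(\|\E SS^T\|,\|\E S^TS\|)$, and let $v^2$ be the norm of the covariance matrix of the entries of $S$. Then, outside an event of probability at most $Cde^{-t}$,
\[
\|S\|\le2\sigma+C\big\{(v\sigma)^{1/2}(\log d)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\}.
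\]
With $t=(\log n)^2$, the AM--GM inequality bounds the right side by $C\sigma+C(v+R)(\log n)^4$. Apply this to $BZ^T=\sum_{i,j}z_{ij}Be_je_i^T$, padded with zeros. Here $\sigma\le\max(\|B\|_F,\sqrt k\|B\|)$, $v\le\|B\|$ and $R\le2T\max_j\|Be_j\|$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $n^{-1/3+\varepsilon}\le\gamma\le1/\varepsilon$ and $1\le k\le n\gamma^3$. Let $Z$ be as in Lemma \ref{lem:BvH}, with unit variances, bounded fourth moments and $T=(n\gamma)^{1/2}n^{-\phi}$ for a fixed $\phi>0$. Let $S$ be deterministic and positive semidefinite, with $S_{jj}\le C$, $\|S\|\le C\gamma^{-2}$ and $\|S\|_F^2\le Cn/\gamma$. Then w.o.p.
\[
\|ZSZ^T-(\tr S)I_k\|\le C\sqrt{kn/\gamma}+o(n\gamma).
\]
\end{lemma}
\begin{proof}
We use the standard decoupling by a random subset. For a set $\mathcal I$ of positions in $Z$, let $Z_{\mathcal I}$ be $Z$ with all other entries set to zero. If $\mathcal I$ is uniformly random, then
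\[
ZSZ^T=\Gamma+4\,\E_{\mathcal I}\big[Z_{\mathcal I}SZ_{\mathcal I^c}^T\big],
\]
where $\Gamma$ is diagonal with $\Gamma_{ii}=\sum_jS_{jj}z_{ij}^2$. By Bernstein's inequality, w.o.p.\ $\max_i|\Gamma_{ii}-\tr S|\le(\log n)^2(\sqrt n+T^2)=o(n\gamma)$.

Fix $\mathcal I$, and put $B=Z_{\mathcal I}S$ and $\Lambda=(\log n)^4$. Note that $|S_{jj'}|\le C$ and $\|Se_j\|^2\le\|S\|S_{jj}\le C\gamma^{-2}$. Apply Lemma \ref{lem:BvH} to $S$ and to each of its rows. Since $k\le n\gamma^3$ and $n\gamma^3\ge n^{3\varepsilon}$, we get w.o.p.
\begin{align*}
\|B\|&\le C\big(\sqrt{n/\gamma}+\sqrt k\gamma^{-2}\big)+C\Lambda(\gamma^{-2}+T/\gamma)\le C\sqrt{n/\gamma},\\
\max_j\|Be_j\|&\le C\Lambda(\sqrt k/\gamma+T).
\end{align*}
The matrix $B$ is independent of $Z_{\mathcal I^c}$, and $\|B\|_F\le\sqrt k\|B\|$. Applying the lemma again gives, w.o.p.,
\[
\|BZ_{\mathcal I^c}^T\|\le u_n:=C\sqrt{kn/\gamma}+C\Lambda\sqrt{n/\gamma}+C\Lambda^2(T\sqrt k/\gamma+T^2)=C\sqrt{kn/\gamma}+o(n\gamma).
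\]
This is uniform in $\mathcal I$, and the norm is always at most $n^C$. So $\E(\|BZ_{\mathcal I^c}^T\|-u_n)_+=O(n^{-K})$ for every $K$. By the inequalities of Jensen and Markov, $\|ZSZ^T-\Gamma\|\le4u_n+1$ w.o.p.
\end{proof}

\subsection{The noise eigenvalues}

\begin{proposition}\label{prop:null}
Suppose that (C1) holds and $\E x_{11}^4<\infty$, and fix $\xi>0$. Almost surely, for all large $n$:
\begin{itemize}
\item[(a)] $w_1\le\|X\|^2/M\le b_n+n^{-2/3+\xi}$;
\item[(b)] $w_i\le b_n-(i/n)^{2/3}/C$ for $n^{1/4}\le i\le m$;
\item[(c)] $|\sum_iw_i-m|\le(\log n)^2$;
\item[(d)] $w_m>0$, and $\max_{0\le j<m}|L_j^0/m+D(1-j/m)|=o(1)$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that $\xi$ is small. For every $\zeta>0$ the series $\sum_\ell4^\ell\,\PP(|x_{11}|>\zeta2^{\ell/2})$ converges. The Borel--Cantelli lemma along $n=2^\ell$ therefore gives
\begin{equation}\label{eq:max}
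\max_{i\le p,\,t\le n}|x_{it}|=o(\sqrt n)\quad\text{almost surely.}
\end{equation}

(a) Let $\phi=1/100$ and $T=n^{1/2-\phi}$. Call an entry \emph{large} if its absolute value exceeds $T$; this has probability at most $Cn^{-2+4\phi}$. View the large entries as the edges of a bipartite graph on the $p+n$ row and column indices. Let $J$ be the set of non-isolated vertices. By Chernoff's bound, w.o.p.\ there are at most $n^{5\phi}$ edges, so $|J|\le2n^{5\phi}$.

Form $X^\circ$ by replacing each large entry with an independent draw from the law of $x_{11}$ given $|x_{11}|\le T$. Then $X^\circ$ has i.i.d.\ entries and is independent of the graph. Write $X^\circ=\mu\one\one^T+\sigma Z$, where $|\mu|\le CT^{-3}$, $|\sigma-1|\le CT^{-2}$, and $Z$ is as in Lemma \ref{lem:DY}. With $V=(X-X^\circ)/\sigma$,
\begin{equation}\label{eq:dec}
X=\mu\one\one^T+\sigma(Z+V).
\end{equation}
Let $d=n^{-1/3+\xi/3}$ and $z=\psi_{c_n}(1+\sqrt{c_n}+d)$, and put
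\[
\mathcal Z=\frac1{\sqrt n}\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad
\mathcal V=\frac1{\sqrt n}\begin{pmatrix}0&V\\V^T&0\end{pmatrix},\qquad G=(\sqrt z-\mathcal Z)^{-1}.
\]
The diagonal blocks of $G$ are $\sqrt z\tilde R$ and $\sqrt zR$. By Lemma \ref{lem:real}, w.o.p.\ $G$ is positive definite, $\|G\|\le n^{2/3}$, and $G_{uu}\le C_1$ for a constant $C_1$. Condition on such a $Z$. Then $|G_{uv}|\le C_1$ and $\sum_vG_{uv}^2\le\|G\|G_{uu}\le C_1n^{2/3}$. Hence each set
\[
N_u=\{u\}\cup\{v:|G_{uv}|>n^{-5\phi}\}
\]
has at most $Cn^{2/3+10\phi}$ elements.

The number of edges meeting $N_u$ is binomial, with mean at most $Cn^{-1/3+14\phi}\le n^{-1/6}$. It exceeds $17$ with probability at most $n^{-3}$. So, outside an event of probability $O(n^{-2})$, every vertex $u$ has degree at most $17$ and $|N_u\cap J|\le34$. Bounding the norm of the principal submatrix $G_{JJ}$ by its largest absolute row sum gives
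\[
\|G_{JJ}\|\le34C_1+|J|n^{-5\phi}\le34C_1+2 .
\]
Fix $\zeta>0$ with $34\zeta(34C_1+2)<1$. If also $\max|x_{it}|\le\zeta\sqrt n$, the degree bound gives $\|\mathcal V\|\le34\zeta$. As $\mathcal V$ is supported on $J\times J$, we have $\|G^{1/2}\mathcal VG^{1/2}\|\le\|\mathcal V\|\,\|G_{JJ}\|<1$. So $\sqrt z-\mathcal Z-\mathcal V$ is positive definite, that is, $\|Z+V\|^2<nz$. By \eqref{eq:dec},
\[
\|X\|^2/n\le z+O(n^{-1+3\phi})\le(1+\sqrt{c_n})^2+n^{-2/3+\xi}.
\]
Thus the event that this bound fails while $\max|x_{it}|\le\zeta\sqrt n$ has probability $O(n^{-2})$. The Borel--Cantelli lemma and \eqref{eq:max} prove (a).

(b) By \eqref{eq:dec}, w.o.p.\ $X-\sigma Z$ has rank at most $n^{1/20}+1$. For $i\ge n^{1/4}$ this gives $Mw_i\le\sigma^2s_{\lceil i/2\rceil}(Z)^2$. Now apply Lemma \ref{lem:DY}(c); the error terms are $o((i/n)^{2/3})$.

(c) By \eqref{eq:max}, we may replace $x_{it}^2$ by $x_{it}^2\mathbf 1\{|x_{it}|\le\sqrt n\}$. These variables are at most $n$, and have bounded variance and mean $1+O(1/n)$. By Bernstein's inequality, their sum is $pn+O(n(\log n)^{3/2})$ w.o.p. Also $0\le\tr XX^T-\tr X\Pi X^T\le\|X\|^2$ and $|pn/M-m|\le1$.

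(d) Let $X_m$ be the $m\times m$ corner of the array. We use two known facts, which need only a finite non-zero variance.
\begin{itemize}
\item There is $B$ such that $\PP(s_m(X_m+F)\le m^{-B})=O(m^{-2})$, uniformly over deterministic $F$ with $\|F\|\le m^2$ \cite[Theorem 2.1]{TV}.
\item There are $c_0>0$ and $\nu<1$ such that, almost surely for large $m$, $s_{m-i}(X_m)\ge c_0i/\sqrt m$ for $m^\nu\le i<m$ \cite[Lemma 4.11]{BC}.
\end{itemize}
If $\Pi=I_n$, the first fact gives $w_m\ge m^{-O(1)}$ eventually. Otherwise, let $P$ be the $n\times m$ matrix with columns $e_t-e_{m+1}$, so that $\Pi P=P$ and $\|P\|^2=m+1$. The first $m$ rows of $X\Pi P$ form $X_m-g\one^T$, where $g=(x_{i,m+1})_{i\le m}$. The vector $g$ is independent of $X_m$, and $\PP(\|g\one^T\|>m^2)\le m^{-2}$. So again $w_m\ge m^{-O(1)}$ eventually. In both cases, interlacing and the second fact give
\[
Mw_{m-i}\ge s_{m-i+1}(X_m)^2\ge c_0^2(i-1)^2/m\qquad(m^\nu+1\le i<m).
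\]

Let $Q_n$ be the empirical quantile function of the $w_i$. These bounds and (a) make $\log Q_n$ uniformly integrable on $(0,1)$. By the MP law, $Q_n\to Q$ and $\log Q_n\to\log Q$ in $L^1$. With $s=1-j/m$,
\[
\frac{L_j^0}m=\int_s^1\log Q_n+s\log\Big(\frac1s\int_0^sQ_n\Big).
\]
The last term lies between $\int_0^s\log Q_n$ and $s\log w_1$, so it is uniformly small for small $s$. The right side therefore converges uniformly to $\int_s^1\log Q+s\log\bar Q(s)$. This function vanishes at $s=1$ and has derivative $h(r(s))$, so it equals $-D(s)$.
\end{proof}

\subsection{The smallest spiked eigenvalue}

Write $\gamma=\gamma_n$ and $\theta=(1+\varepsilon/2)/(1+\varepsilon)$. By \eqref{eq:t},
\begin{equation}\label{eq:growth}
t_n(x)-t_n(x')\ge(x^2-x'^2)/C\qquad(0\le x'\le x\le1/\varepsilon).
\end{equation}

\begin{proposition}\label{prop:spike}
In either setting of Theorem \ref{thm:main}, if $a_0$ is small enough, then almost surely $l_k\ge t_n(\theta\gamma)$ for all large $n$ with $k\ge1$.
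\end{proposition}

\begin{proof}
Let $d=(1+\theta)\gamma/2$. First assume (C2), and put $\lambda=1+\sqrt{c_n}+\gamma$. We take $a_0\le1$ so small that $k\le p/2$.

\emph{Removing large entries.} Let $\phi=\varepsilon/100$, $T_1=(n\gamma)^{1/2}n^{-\phi}$ and $T_2=n^{1/2-\phi}$. Call an entry large if its absolute value exceeds $T_1$ in the first $k$ rows, or $T_2$ in the other rows. The expected number of large entries is at most $CknT_1^{-4}+Cn^2T_2^{-4}\le Cn^{4\phi}$. So w.o.p.\ there are at most $n_0=\lceil n^{5\phi}\rceil$ of them. Condition on their positions, and delete $n_0$ columns that contain them all.

Put $n'=n-n_0$. The remaining entries are independent. Standardising them gives a $k\times n'$ matrix $Z_1$ as in Lemma \ref{lem:quad} and an independent $(p-k)\times n'$ matrix $Z_2$ as in Lemma \ref{lem:DY}. Before standardisation the variances are $1+O(T_1^{-2}+T_2^{-2})=1+o(\gamma^2)$. Also $n_0/n=o(\gamma^2)$, so $c'=(p-k)/n'$ satisfies
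\[
c_n-Ca_0\gamma^2\le c'\le c_n+o(\gamma^2).
\]
Let $v\in\mathbb R^{n'}$ be orthogonal to $\one$, and extend it by zeros. Then $\Pi v=v$, and the means of the entries do not contribute to $Xv$. Hence
\begin{equation}\label{eq:form}
\|Y\Pi v\|^2\ge(1-o(\gamma^2))\big(\lambda\|Z_1v\|^2+\|Z_2v\|^2\big).
\end{equation}

\emph{The $k\times k$ matrix.} Apply Lemma \ref{lem:real} to $Z_2$, with this $d$ and $\xi=\varepsilon/2$, and keep its notation $z$, $W$, $R$. Put
\[
S=R-\frac{R\one\one^TR}{\one^TR\one}.
\]
This is $R^{1/2}(I-P)R^{1/2}$, where $P$ is the orthogonal projection onto $R^{1/2}\one$. Therefore $0\preceq S\preceq R$, $S\one=0$, $S(z-W)S=S$ and $\tr S\ge\tr R-\|R\|$. Since $\|R\|=o(n\gamma)$,
\[
\frac{\tr S}{n'}\ge\frac1{1+\sqrt{c'}+d}-o(\gamma)\ge\frac1\lambda+\frac\gamma C .
\]
Given $Z_2$, Lemma \ref{lem:quad} shows that w.o.p.\ $K=Z_1SZ_1^T/n'$ is within $(C\sqrt{a_0}+o(1))\gamma$ of $(\tr S/n')I_k$. For small $a_0$, it follows that $K\succeq I_k/\lambda$.

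\emph{A test subspace.} For $u\in\mathbb R^k$ let $v=SZ_1^Tu$. Then $v\perp\one$ and $Z_1v=n'Ku$, so these vectors form a space of dimension $k$. On this space,
\[
\frac\lambda{n'}\|Z_1v\|^2=\lambda n'\,u^TK^2u\ge n'\,u^TKu=v^T(z-W)v .
\]
That is, $\lambda\|Z_1v\|^2+\|Z_2v\|^2\ge n'z\|v\|^2$. By \eqref{eq:form} and the Courant--Fischer theorem, w.o.p.
\[
l_k\ge(1-o(\gamma^2))\,n'z/M\ge t_n(d)-Ca_0\gamma^2-o(\gamma^2).
\]
By \eqref{eq:growth}, this exceeds $t_n(\theta\gamma)$ for small $a_0$. The Borel--Cantelli lemma finishes this case.

\emph{General eigenvectors.} Now let $\gamma$ be constant and $\Pi=I_n$. Put $x=1+\sqrt c+d$, and fix $\lambda\in(x,1+\sqrt c+\gamma)$. Let $\Sigma_0$ have $k_0=\lceil\alpha p\rceil$ eigenvalues equal to $\lambda$ and the others equal to $1$. Set
\[
\varphi(y)=y+cy\Big(\frac{1-\alpha}{y-1}+\frac{\alpha\lambda}{y-\lambda}\Big).
\]
For this population, the exact separation theorem \cite[Theorem 1.2]{BS} says the following. If $1<x<\lambda$, $\varphi(x)>0$ and $\varphi'(x)>0$, then almost surely $\lambda_{k_0}(X^T\Sigma_0X/n)>\varphi(x)$ for large $n$.

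As $\alpha\to0$, we have $\varphi(x)\to\psi_c(x)$ and $\varphi'(x)\to\psi_c'(x)>0$. So we can fix $\alpha>0$ with $\varphi'(x)>0$ and $\varphi(x)>\psi_c(1+\sqrt c+\theta\gamma)$. Take $a_0$ so small that $k\le k_0$, and choose the top eigenspace of $\Sigma_0$ to contain the spiked eigenvectors of $\Sigma$. Then $\Sigma_0$ is dominated by $\Sigma$ plus a positive semidefinite matrix of rank $k_0-k$. Hence $Ml_k\ge\lambda_{k_0}(X^T\Sigma_0X)$, which gives the claim.
\end{proof}

\subsection{Strong consistency proofs}

We work on the almost sure event of Propositions \ref{prop:null} and \ref{prop:spike}, with $\xi=\varepsilon$. Put $\omega=n^{-2/3+\varepsilon}$, so that $1/n\ll\omega\ll\delta_n^2\le\gamma^2$. By \eqref{eq:inter}, Proposition \ref{prop:null}(c) and \eqref{eq:growth},
\begin{equation}\label{eq:basic}
(m-k)\bar l_k\le m+(\log n)^2,\qquad \beta_n\ge h(b_n)+\delta_n^2/C .
\end{equation}
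We also note that
\begin{equation}\label{eq:hmono}
\frac{h(1+x)}{x^2}=\int_0^1\frac{t\,dt}{1+xt}\quad\text{is decreasing in }x>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Case I: $j<k$.} For $1\le i\le k$ we have $\bar l_{i-1}\le(k/m)l_i+\bar l_k$. By \eqref{eq:basic} and Proposition \ref{prop:spike},
\[
\frac{l_i}{\bar l_{i-1}}\ge\Big(\frac km+\frac{\bar l_k}{l_k}\Big)^{-1}\ge t_n(\theta\gamma)-C\Big(\frac km+\omega\Big).
\]
Here $k/m\le Ca_0\gamma^2$, while $t_n(\theta\gamma)\ge t_n(\delta_n)+\gamma^2/C$ by (C3) and \eqref{eq:growth}. For small $a_0$, Lemma \ref{lem:step} gives $\Delta_i\ge\beta_n+\gamma^2/C$. The $i$th increment of the penalty is at most $\beta_n(1+6k/m)+O(1/n)$, which is smaller if $a_0$ is small. So $A_0^+>\dots>A_k^+$.

\textbf{Case II: $k<j\le\tau m$}, where $\tau\le1/10$ is chosen below. Put $u=j/m$. We have $\bar l_j\ge\bar w_j\ge(m-(\log n)^2-jw_1)/(m-j)$, and hence
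\begin{equation}\label{eq:lbar}
1/\bar l_j\le1+(b_n-1)u+C(u^2+\omega).
\end{equation}
Also $\bar l_j\le l_j\le w_1\le b_n+\omega$. The function $h$ increases on $[1,\infty)$, and $b_nh'(b_n)=b_n-1$. So Lemma \ref{lem:step} gives
\begin{equation}\label{eq:drop}
\Delta_j\le h(b_n)+(b_n-1)^2u+C(u^2+\omega).
\end{equation}
Since $b_n\le4$ and $9/h(4)<5.6$, \eqref{eq:hmono} shows that $(b_n-1)^2\le5.6\,h(b_n)$. The $j$th increment of the penalty is $\beta_n(1+6u)+O(1/n)$. By \eqref{eq:basic},
\[
A_j^+-A_{j-1}^+\ge\delta_n^2/C+0.4\,h(b_n)u-C(u^2+\omega).
\]
This is positive if $\tau$ is a small enough constant, which does not depend on $a_0$.

\textbf{Case III: $j>\tau m$.} For small $a_0$ we have $k<\tau m$. By \eqref{eq:inter} and \eqref{eq:basic},
\begin{align}
L_j-L_k&=\sum_{k<i\le j}\log l_i+(m-j)\log\bar l_j-(m-k)\log\bar l_k\label{eq:diff}\\
&\ge L_j^0-k\log w_1-k-(\log n)^2 .\notag
\end{align}
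So Proposition \ref{prop:null}(d) gives, uniformly in $j$,
\begin{equation}\label{eq:macro}
(L_j-L_k)/m\ge-D(1-u)-Ck/m-o(1).
\end{equation}
By Lemma \ref{lem:MP}(i) below, $D(1-u)\le h(b)u$. Hence
\[
(A_j^+-A_k^+)/m\ge3h(b)\tau^2-Ca_0-o(1),
\]
which is positive for small $a_0$. The three cases show that $k$ is the unique minimiser.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:old}]
Case I is unchanged. In Case II the $j$th increment of the penalty is now at least $h(b_n)+\delta_n^2/C-Cu$. By \eqref{eq:drop}, this exceeds $\Delta_j$ when $u\le\delta_n^2/C_2$, for a large constant $C_2$.

If $u>\delta_n^2/C_2$, then $k=o(n\delta_n^2)$ gives $j-k\ge j/2\ge n^{1/4}$. By \eqref{eq:inter} and Proposition \ref{prop:null}(b), $l_j\le w_{j-k}\le b_n-u^{2/3}/C$. With \eqref{eq:lbar}, this yields
\[
\Delta_j\le h(b_n)-u^{2/3}/C+C(u+\omega).
\]
This is less than the increment of the penalty when $u\le\tau$ and $\tau$ is small. Thus $k$ is the unique minimiser of $A_j$ over $j\le\tau m$.

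(i) Since $k=o(n)$, \eqref{eq:macro} gives $(A_j-A_k)/m\ge\Psi_\beta(1-j/m)-o(1)$, uniformly in $j>\tau m$. If $q_0<\tau$, there are eventually no such candidates. Otherwise the continuous function $\Psi_\beta$ has a positive lower bound on a neighbourhood of $[1-q_0,1-\tau]$, and the claim follows.

(ii) By continuity we may assume that $s>1-q_0$. Then $j=\lfloor(1-s)m\rfloor$ is eventually a candidate. For $i>k$ we have $w_i\le l_i\le w_{i-k}$. As $k=o(m)$, the MP law and \eqref{eq:diff} give $(L_j-L_k)/m\to\int_s^1\log Q+s\log\bar Q(s)=-D(s)$. So $(A_j-A_k)/m\to\Psi_\beta(s)<0$, and eventually $\hat k_A>\tau m$.
\end{proof}

\subsection{The sign of $\Psi_\beta$}

\begin{lemma}\label{lem:MP}
Let $H=h(b)$.
\begin{itemize}
\item[(i)] The function $r$ is non-decreasing, with $1\le r\le b$. In particular, $D(s)\le H(1-s)$.
\item[(ii)] If $\beta\ge H$, $0\le s<1$ and $\beta(s+0.76)\ge1.4H$, then $\Psi_\beta(s)>0$.
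\item[(iii)] If $\kappa\ge0.9$, then $\Psi_H(0)<0$.
\item[(iv)] If $\kappa<1$, then $\Psi_{2\kappa}>0$ on $[0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\rho=\sqrt\kappa$. Then $H=\kappa+2h(1+\rho)$. By \eqref{eq:hmono}, $H/\kappa$ is decreasing in $\kappa$ and less than $2$. The classical formula for the logarithmic moment of the MP law gives
\[
D(0)=-\int_0^1\log Q=1+\frac{1-\kappa}\kappa\log(1-\kappa)=\sum_{i\ge1}\frac{\kappa^i}{i(i+1)} .
\]
So $D(0)/\kappa$ is increasing in $\kappa$, and less than $1$ if $\kappa<1$.

(i) The logarithm of an MP variable has density proportional to $\sqrt{(b-e^t)(e^t-a)}$, which is log-concave. Its distribution function $F$ is therefore log-concave. So $F(t-x)/F(t)$ is non-decreasing in $t$ for each $x>0$. It follows that
\[
\frac1{r(s)}=\int_0^1\Big(1-\frac{F(\log Q(s)+\log y)}{F(\log Q(s))}\Big)dy
\]
is non-increasing in $s$. Clearly $r\ge1$ and $r(1)=b$.

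(ii) We first show that
\begin{equation}\label{eq:r}
r(s)-1\le(b-1)\max(s,0.76).
\end{equation}
Let $U$ have density $\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. Then $V=1+\kappa+2\rho U$ has density $xf(x)$. Suppose that $Q(s)=1+\kappa+2\rho t$ with $0\le t<1$. Put
\[
v=\PP(U>t),\qquad \nu=\E(U\mid U>t),\qquad B=(1-t)/v-1 .
\]
The function $t\mapsto\PP(U>t)$ is convex on $[0,1]$, so $v\le(1-t)/2$ and $B\ge1$. Moreover,
\[
v(1-v)B=(1-t-v)(1-v)\ge\frac{1-t^2}4\ge\frac{2(1-t^2)^{3/2}}{3\pi}=v\nu ,
\]
so $\nu/(1-v)\le B$. We have $s\bar Q(s)=1-v$. By Jensen's inequality, $1-s=\E(V^{-1};U>t)\ge v/(1+\kappa+2\rho\nu)$. Finally, $Q(s)-b(1-v)=v(1+\kappa-2\rho B)$. Therefore
\begin{align*}
\frac{r(s)-bs}{1-s}=\frac{v(1+\kappa-2\rho B)}{1-v}\cdot\frac s{1-s}
&\le(1+\kappa-2\rho B)_+\Big(1+\frac{\kappa+2\rho\nu}{1-v}\Big)\\
&\le(1+\kappa-2\rho B)_+(1+2\kappa+2\rho B).
\end{align*}
If the last product is not zero, it equals $1+3\kappa+2\kappa^2-2\rho\kappa B-4\kappa B^2\le1-\kappa$. So $r(s)-bs\le1-s$. This proves \eqref{eq:r} for $s\ge s_0$, where $Q(s_0)=1+\kappa$.

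Put $y=2\rho/(1-\kappa)\in(0,\infty]$. Then
\begin{align*}
2s_0-1&=\E(V^{-1};U<0)-\E(V^{-1};U>0)=\frac{8\rho}\pi\int_0^1\frac{x^2\,dx}{(1-\kappa)^2+4\kappa x^2}\\
&=\frac2{\pi\rho}\Big(1-\frac{\arctan y}y\Big)\le\frac{4\rho}{\pi(1+\kappa)},
\end{align*}
because $(\arctan y)/y\ge(1+y^2)^{-1/2}=(1-\kappa)/(1+\kappa)$. Since $r(s_0)=2s_0(1+\kappa)$,
\[
\frac{r(s_0)-1}{b-1}\le\frac{\rho+4/\pi}{\rho+2}\le\frac{1+4/\pi}3<0.76 .
\]
By (i), this proves \eqref{eq:r} for $s\le s_0$.

Next, $h(1+x)/x^{4/3}$ is non-decreasing on $(0,3]$. Indeed, its derivative has the sign of $x^2/(1+x)-\frac43h(1+x)$. This function vanishes at $0$, is positive at $3$, and has derivative $x(2-x)/(3(1+x)^2)$, so it is non-negative on $[0,3]$. Now \eqref{eq:r} gives $h(r(u))\le H\max(u,0.76)^{4/3}$. Thus $h(r(u))<Hu$ on $[0.76,1)$, and $h(r(u))<0.7H$ on $(0,0.76]$. Splitting the integral $\Psi_\beta(s)=\int_s^1(\beta u-h(r(u)))\,du$ at $0.76$ proves (ii).

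(iii) At $\kappa=0.9$ we have $H/2<0.732$ and $D(0)>0.744$. The claim follows from the monotonicity of $H/\kappa$ and $D(0)/\kappa$.

(iv) We have $\Psi_{2\kappa}(s)\ge\kappa(1-s^2)-D(0)$; in particular $\Psi_{2\kappa}(0)>0$. If $\kappa\le1/4$, then $D(0)<0.55\kappa$, so this bound is positive for $s\le0.64$. Part (ii) covers $s\ge0.64$.

If $\kappa\ge1/4$, then $H<1.8\kappa$, so (ii) covers $s\ge1/2$. If also $\kappa\le3/4$, then $D(0)<0.72\kappa$, and the bound above covers $s\le1/2$.

It remains to treat $3/4\le\kappa<1$ and $0<s\le1/2$. Put $\eta=(1-\kappa)/(2\kappa)$. Write $Q(s)=a(1+t^2)$ with $t>0$, and let $A=t-\arctan t$. Then
\[
\int_a^{Q(s)}\frac{\sqrt{x-a}}x\,dx=2\sqrt a\,A,\qquad \int_a^{Q(s)}\sqrt{x-a}\,dx=\tfrac23a^{3/2}t^3 .
\]
The remaining factor $\sqrt{b-x}$ in $f$ is decreasing, so $\bar Q(s)$ is at most the ratio $at^3/(3A)$ of these integrals. That factor is also at most $\sqrt b$, and $\sqrt{ab}=1-\kappa$, so $s\le2\eta A/\pi$. Hence
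\[
r(s)\ge\frac{3A}t\ge\frac{3A}{A+\pi/2}\ge\frac{3s}{s+\eta}.
\]
The convex function $h$ lies above its tangent at $3$. So $h(r(s))\ge2-\log3-2\eta/(s+\eta)$. Integrate this, and use $\kappa-D(0)=-2\eta\{\kappa+\log(1-\kappa)\}$:
\begin{align*}
\Psi_{2\kappa}(s)&=\kappa(1-s^2)-D(0)+\int_0^sh(r(u))\,du\\
&\ge(2-\log3)s-\kappa s^2-2\eta\{\kappa+\log(1-\kappa+2\kappa s)\}\\
&\ge s\{\kappa(2-s)-\log3\}.
\end{align*}
The last step uses $\log x\le x-1$. The result is positive, since $\kappa(2-s)\ge9/8>\log3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In each part, (C3) holds with a constant $\gamma_n$ and a small $\varepsilon$, and $k$ satisfies the condition of Theorem \ref{thm:old}. For (i), it suffices to treat $q=\lfloor m/3\rfloor$. Here $\beta=H$, and Lemma \ref{lem:MP}(ii) gives $\Psi_H>0$ on $[0.64,1)$. Part (ii) follows from Lemma \ref{lem:MP}(iii), and part (iii) from Lemma \ref{lem:MP}(iv).
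\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

For either criterion, $\hat k=k$ implies $\Delta_{k+1}\le\beta_n+O(1/n)$ when $k$ is fixed. By Lemma \ref{lem:step}, whose lower bound extends by continuity to $l_m=0$, it then implies
\begin{equation}\label{eq:nec}
l_{k+1}/\bar l_k\le t_n(\delta_n)+O(1/n).
\end{equation}

(i) By \eqref{eq:t} and the first bound in \eqref{eq:basic}, \eqref{eq:nec} gives
\[
n^{2/3}\big\{Ml_{k+1}/n-(1+\sqrt{c_n})^2\big\}\le\ell^2/\sqrt c+o(1).
\]
The matrix $Y\Pi Y^T$ is Wishart. By \cite[Theorem 2.7]{BKYY}, its first non-outlying eigenvalue, divided by $n$, is within $O_P(n^{-1+\xi})$ of the largest eigenvalue of the corresponding white sample covariance matrix, for any $\xi>0$. By \cite{J}, the left side above therefore converges in law to $(1+\sqrt c)^{4/3}c^{-1/6}$ times a variable with distribution function $F_1$. This proves (i).

(ii) We adapt the argument of \cite{BSY}. The variables $g_{it}=x_{i,2t}-x_{i,2t-1}$ are i.i.d.\ with infinite fourth moment. So $\sum_tt\,\PP(|g_{11}|>K\sqrt t)=\infty$ for every $K$. By the second Borel--Cantelli lemma, $\max_{i\le p}g_{it}^2/n$ is almost surely unbounded along $n=2t$. Testing on $e_{2t}-e_{2t-1}$ gives $Ml_1\ge g_{it}^2/2$. On the other hand, $\bar l_0\le\|X\|_F^2/(mM)$ is almost surely bounded, by the strong law of large numbers. So \eqref{eq:nec} fails infinitely often.

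(iii) Here $Y\Pi Y^T$ is an $m\times m$ white Wishart matrix with $m$ degrees of freedom. Its trace is $m^2+O_P(m)$. Its determinant is distributed as a product of independent variables $\chi_1^2,\dots,\chi_m^2$. Since $\E\log\chi_i^2\le\log i-1/i$ and $\operatorname{Var}\log\chi_i^2\le C/i$, Stirling's formula gives
\[
L_{m-1}-L_0\le-m-\tfrac12\log m+O_P(\sqrt{\log m}).
\]
The AIC penalty at $j=m-1$ is $m+O(1)$. So $A_{m-1}-A_0\to-\infty$ in probability. \qed

\end{document}
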